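# The price of unbiased variable selection in regression trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression tree algorithms such as GUIDE are called unbiased because they compare predictors by their $p$-values. The property is approximate, concerns only the case where no predictor matters, and can fail when the predictors are dependent. We construct rules that are exactly unbiased for every sample size and every joint distribution of $K$ predictors and a univariate, multivariate or longitudinal response, and we determine their cost. Requiring that an irrelevant predictor never be favored costs nothing to first order: a relevant predictor can still be found at the information-theoretic threshold. Requiring equal chances for equally relevant predictors multiplies the worst-case sample size by a factor of order $\log K$. More generally, if those chances may differ by a factor $\Gamma\le K$, the minimax loss from $n$ observations in a binary model has order $\min\{1,\log K/\sqrt{n\log(e\Gamma)}\}$. The rules can be applied so that exact unbiasedness holds at every node of a tree.

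## 1. Introduction

A regression tree is interpreted through the variables on which it splits, so a variable should be chosen for its relation to the response and for no other reason. CART [Breiman et al. (1984)] does not meet this standard. Its exhaustive search favors variables that offer many splits.

The usual remedy is to test each predictor against the response and choose the one with the smallest $p$-value. Loh and Shih (1997) do this with $F$ and chi-squared tests, Loh (2002) with tables of residual signs, and Hothorn, Hornik and Zeileis (2006) with permutation tests. Schlosser, Hothorn and Zeileis (2019) compare such methods. Loh and Zheng (2013) extend the GUIDE algorithm to multiresponse and longitudinal data by tabulating patterns of residual signs. They attribute its lack of bias to the $p$-values having nearly the same distribution when no predictor is related to the response.

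This reasoning is adequate when the predictors are mutually independent, the case analyzed by Dobra and Gehrke (2001), or exchangeable, as in a recent result of Li and Melikechi (2026). It is not adequate in general, because identically distributed variables need not be equally likely to be the smallest. Loh (2009) finds little bias in a simulation with six mildly dependent predictors, but Nicodemus and Malley (2009) and Toloşi and Lengauer (2011) report marked effects of correlation on tree ensembles. The reasoning also says nothing about the usual situation, where some predictors matter and others do not.

Dependence can be removed by testing each of the $K$ predictors on its own $n/K$ observations, at the cost of a factor $K$ in sample size. Two exact methods from mechanism design also give selection probabilities that depend only on marginal distributions. The lotteries of Witkowski et al. (2023) need order $K\log K$ observations [Frongillo et al. (2021)], and the Bernoulli races of Dughmi et al. (2021) use a number polynomial in $K$. In contrast, a biased rule needs only order $\log K$. We know of no earlier exact rule with a polylogarithmic requirement, and of no lower bound showing that unbiasedness raises the order of the requirement at all.

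The goal of this article is to settle both questions. Section 2 defines two forms of unbiasedness and shows that uniform $p$-values alone cannot deliver either in a useful way. Section 3 gives a rule that never favors an irrelevant predictor. Section 4 gives one that also treats equally relevant predictors equally and needs order $\log^2K$ observations. Section 5 proves that this order is optimal and finds the whole trade-off between bias and accuracy. Section 6 applies the rules to longitudinal data and to all nodes of a tree. Section 7 shows that the rule of Section 3 loses nothing asymptotically, even in the constant, and Section 8 concludes with some remarks.

## 2. Selection by $p$-values

Suppose that a node contains $n$ independent copies of $(X_1,\dots,X_K,Y)$, where $K\ge2$. The predictors may be of any type, may have missing values, and may depend on each other in any way. The response may be a number, a vector or a trajectory. A *rule* is a possibly randomized function $J$ of the data with values in $\{1,\dots,K\}$. Write $f_j=P(J=j)$.

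Call $X_j$ *irrelevant* if it is independent of $Y$. Call $X_j$ and $X_k$ *equivalent* if they take values in the same set and $(X_j,Y)$ and $(X_k,Y)$ have the same distribution.

- A rule is *unbiased* if, under every distribution, $f_j\le f_k$ for all $k$ whenever $X_j$ is irrelevant.
- It is *strongly unbiased* if, in addition, $f_j=f_k$ whenever $X_j$ and $X_k$ are equivalent.

An unbiased rule gives all irrelevant predictors the same probability, which is at most $1/K$. When every predictor is irrelevant, this is the traditional requirement $f_j=1/K$.

Choosing the smallest $p$-value fails even that requirement. Let $X_2=\cdots=X_K$, let $X_1$ be an independent copy of $X_2$, and let $Y$ be independent of them all. Apart from ties, $X_1$ is chosen half of the time. No other way of combining the $p$-values helps, if uniformity is all that is known about them.

**Proposition 2.1.** *Let $\mathcal U$ be a finite set of possible $p$-values, and let $\psi_j(u)$ be the probability that a rule selects $X_j$ when the $p$-values are $u\in\mathcal U^K$. Suppose that $E\psi_j(U)=1/K$ for all $j$ whenever every coordinate of $U$ is uniform on $\mathcal U$. For each $k$, let $U^{(k)}$ be any random vector whose coordinates, except possibly the $k$th, are uniform. Then*
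$$K^{-1}\sum_kE\psi_k(U^{(k)})\le 2/K .$$

*Proof.* Start from the uniform distribution on $\mathcal U^K$. Add a small mass to two opposite corners of a two-dimensional axis-parallel rectangle and remove it from the other two corners. The margins do not change. Hence all mixed second differences of $\psi_j$ vanish, and
$$\psi_j(u)=1/K+\sum_kg_{jk}(u_k),$$
where each $g_{jk}$ averages to zero. Put $a_{jk}=-\min g_{jk}\ge0$. Since $\psi_j\geq0$, we have $\sum_ka_{jk}\le1/K$. Since $\sum_j\psi_j=1$, we have $\sum_jg_{jk}=0$ for each $k$. Therefore
$$E\psi_k(U^{(k)})\le 1/K+\max g_{kk}\le 1/K+\sum_{j\ne k}a_{jk},$$
and the sum over $k$ is at most 2. ∎

Such a rule cannot do more than double the success rate of guessing, however strong the one relevant predictor is.

## 3. Irrelevant predictors

Our first rule can be built from any test statistic, including the chi-squared statistic of GUIDE. On a batch of observations, permute the responses and randomize at the critical value. This gives a test that rejects with probability exactly $a$ when $X_j$ is irrelevant. Its power may fall below $a$ under some alternatives, which we correct as follows.

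Fix an integer $k\ge2$ and a number $0<\alpha\le1/k$. Let $a\in(0,1)$ solve
$$\alpha=ka^{k-1}-(k-1)a^k,\qquad\text{so that}\qquad a^{k-1}\le\alpha\le ka^{k-1}. \tag{3.1}$$
Apply the test at level $a$ to $k$ disjoint batches of equal size, and let $F$ be the number of batches in which it does not reject. The predictor *passes* if $F=0$, and otherwise passes with probability $Fa^{k-1}\le1$. We call this procedure a *screen*.

If the test rejects with probability $p$, the predictor passes with probability $p^k+ka^{k-1}(1-p)$. This convex function has minimum $\alpha$ at $p=a$. Thus
$$P(X_j\text{ passes})\ge\alpha,\quad\text{with equality if }X_j\text{ is irrelevant.} \tag{3.2}$$

Screens already give a simple unbiased rule. Nominate a predictor by any method on half of the data, and screen it on the other half with $k=2$ and $\alpha=1/K$. Select it if it passes, and otherwise select one of the other $K-1$ predictors at random. If $\beta_j$ is the probability that $X_j$ passes, then
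$$f_j=f_0+P(X_j\text{ is nominated})\,\frac{K\beta_j-1}{K-1}, \tag{3.3}$$
where $f_0$ does not depend on $j$. This rule pays for multiplicity twice, once in each half. The next algorithm pays once, because the same screens both shorten the list of candidates and supply the evidence for them.

**Algorithm 3.1.** Choose $0<\varepsilon\le\alpha$ and an integer $M$ with $K\alpha^{M+1}<\varepsilon$. Divide the data into $M+1$ parts, and let $S_0=\{1,\dots,K\}$.

1. For $i=1,2,\dots$, screen the members of $S_{i-1}$ on part $i$. Let $S_i$ be the set that pass, and put
$$W_i=\frac{\varepsilon|S_i|}{K\alpha^i}.$$
Stop at the first index $\tau$ for which $S_\tau$ is empty or $W_\tau>\alpha$.
2. If $S_\tau$ is empty, go to step 4. Otherwise draw a nominee uniformly from $S_\tau$ and screen it on part $M+1$.
3. If the nominee passes, select it. If it fails, select it with probability $(W_\tau-\alpha)/(1-\alpha)$.
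4. If nothing has been selected, select one of the $K$ predictors uniformly at random.

The choice of $M$ ensures that $\tau\le M$. Also $W_\tau\le W_{\tau-1}/\alpha\le1$, so step 3 is well defined. Repeated screening is familiar in sparse recovery [Malloy and Nowak (2014)], and $W_i$ can be read as the wealth of a bettor [Shafer (2021)]. The stopping rule and step 3 make the selection probabilities exact.

**Theorem 3.1.** *Algorithm 3.1 is unbiased for all $n$, $K$ and choices of the test statistics.*

*Proof.* Let $D_j$ be the event that $X_j$ is selected in step 3. Step 4 adds the same amount to every $f_j$. It therefore suffices to show that $P(D_j)\ge\varepsilon/K$, with equality for irrelevant $X_j$.

Condition on step 1 and on the nominee being $X_j$. The probability of $D_j$ is nondecreasing in the probability of passing the last screen, and equals $W_\tau$ when the latter is $\alpha$. By (3.2),
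$$P(D_j)\ge E\Big\{1(j\in S_\tau)\frac{W_\tau}{|S_\tau|}\Big\}=\frac\varepsilon K\,E\{1(j\in S_\tau)\alpha^{-\tau}\},$$
with equality if $X_j$ is irrelevant.

Consider the filtration generated by all the data and randomization used in the first $i$ stages. The next screen is independent of these, whatever the dependence among the predictors. By (3.2), $1(j\in S_i)\alpha^{-i}$ is a submartingale starting at 1, and it is a martingale if $X_j$ is irrelevant. Since $\tau$ is a bounded stopping time, the result follows. ∎

## 4. Equivalent predictors

Algorithm 3.1 need not treat two relevant predictors equally, because its stopping time may be more closely tied to one of them than to the other. Strong unbiasedness requires a different construction.

In this section the data consist of $n$ independent and identically distributed *units*, each an observation or a pair of observations. Predictor $X_j$ has a list of statistics $h_{j1},\dots,h_{jA_j}$, which are functions of the $X_j$ and $Y$ values in a unit. They take values in $[-1,1]$, come in pairs $\pm h$, and have mean zero if $X_j$ is irrelevant. Predictors with values in the same set have the same list. Define
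$$\theta_{jl}=Eh_{jl},\qquad\theta_j=\max_l\theta_{jl},\qquad\theta^*=\max_j\theta_j,\qquad A=\max_jA_j .$$

For example, let $Z=\pm1$ be a residual sign, computed relative to a fixed mean curve, and let $C$ be a candidate split set. For a pair of observations take
$$h=\pm\tfrac12\{1(X_j\in C)-1(X_j'\in C)\}(Z-Z'). \tag{4.1}$$
Then $\theta_j$ is the largest absolute covariance between a split on $X_j$ and a residual sign.

Given units $u_1,\dots,u_m$ and $0<\lambda<1$, let
$$w_j=\frac1{A_j}\sum_l\prod_{i=1}^m\{1+\lambda h_{jl}(u_i)\},\qquad T=\sum_jw_j . \tag{4.2}$$
These are product weights, as in Cesa-Bianchi, Mansour and Stoltz (2007). The mean
$$Ew_j=A_j^{-1}\sum_l(1+\lambda\theta_{jl})^m$$
depends only on the distribution of $(X_j,Y)$. Selecting $X_j$ with probability $w_j/T$ is nevertheless biased, because $w_j$ and $1/T$ are correlated. We remove this covariance exactly, using a correction small enough to leave valid probabilities.

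Take $m$ further units $u_1',\dots,u_m'$. Let $\Delta_ig$ be $g$ minus its value when $u_i$ is replaced by $u_i'$, and write $\Delta^{(k)}=\Delta_1\cdots\Delta_k$.

**Algorithm 4.1.** For rounds $i=1,2,\dots$, put $m=\lfloor n/2^{i+1}\rfloor$. If $m=0$, select a predictor uniformly at random and exit. Otherwise put $\lambda=1/(8\sqrt m)$ and do the following with $2m$ unused units.

1. Compute $w_1,\dots,w_K$ and $T$ from (4.2).
2. Draw an integer $k\ge1$ with probability $2\cdot3^{-k}$.
3. For each $j$, compute
$$q_j=\frac{12}{13}\left\{\frac{w_j}T+\frac{3^k}2\binom mk\Big(-\frac12\Big)^k\,\Delta^{(k)}w_j\;\Delta^{(k)}\frac1T\right\},$$
where the second term is zero if $k>m$.
4. With probability $q_j$, select $X_j$ and exit. With probability $1-\sum_jq_j$, go to the next round.

Step 3 needs $2^k$ versions of the weights, and $E2^k=4$. The expected computing time is $O(n\sum_jA_j)$.

**Theorem 4.1.** *Algorithm 4.1 is well defined. For every distribution there is a nondecreasing function $H$, the same for all predictors, such that*
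$$f_j=A_j^{-1}\sum_lH(|\theta_{jl}|). \tag{4.3}$$
*Hence the algorithm is strongly unbiased. Moreover,*
$$E(\theta^*-\theta_J)\le\frac{35\log(eKA)}{\sqrt n}. \tag{4.4}$$

If each list consists of one statistic and its negative, (4.3) says that a stronger predictor is never less likely to be selected than a weaker one.

The proof uses two lemmas. The first is a covariance form of the iterated jackknife identity [Houdré (1997)]. Estimating a series by one randomly chosen term, as in step 2, is also a known device [Rhee and Glynn (2015)].

**Lemma 4.2.** *For bounded symmetric functions $v$ and $g$ of $u_1,\dots,u_m$,*
$$Ev\,Eg=\sum_{k=0}^m\binom mk\Big(-\frac12\Big)^kE\{\Delta^{(k)}v\,\Delta^{(k)}g\}.$$

*Proof.* Let $v=\sum_Sv_S$ and $g=\sum_Sg_S$ be the Hoeffding decompositions, and let $\Delta_R=\prod_{i\in R}\Delta_i$. Then $\Delta_Rv_S=0$ unless $R\subseteq S$. In that case it is a signed sum of $2^{|R|}$ copies of $v_S$, each evaluated at a different set of units. Terms evaluated at different sets of units are orthogonal, so
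$$E(\Delta_Rv\,\Delta_Rg)=2^{|R|}\sum_{S\supseteq R}E(v_Sg_S).$$
Multiply by $(-1/2)^{|R|}$ and sum over $R$. Only $S=\varnothing$ remains, and it contributes $Ev\,Eg$. By symmetry, all sets $R$ of the same size give the same term. ∎

**Lemma 4.3.** *Let $\kappa=2\lambda/(1-\lambda)$. For every data set and $1\le k\le m$,*
$$\binom mk2^{-k}\left|\Delta^{(k)}w_j\;\Delta^{(k)}\frac1T\right|\le\frac12\{m\kappa^2(1+\kappa)\}^k\,\frac{w_j}T .$$

*Proof.* For $s\in[0,1]^k$, define $w_j(s)$ and $T(s)$ by replacing $h_{jl}(u_i)$ in (4.2) with $(1-s_i)h_{jl}(u_i)+s_ih_{jl}(u_i')$ for $i\le k$. Each factor lies in $[1-\lambda,1+\lambda]$ and has slope at most $2\lambda$ in absolute value. For $R\subseteq\{1,\dots,k\}$, the mixed partial derivatives therefore satisfy
$$|\partial_Rw_j(s)|\le\kappa^{|R|}w_j(s),\qquad|\partial_RT(s)|\le\kappa^{|R|}T(s).$$
Also $T(s)\ge(1+\kappa)^{-k}T$.

Up to sign, $\Delta^{(k)}$ is the integral of $\partial_1\cdots\partial_k$ over $[0,1]^k$. For $w_j$ this derivative is constant in $s$, so $|\Delta^{(k)}w_j|\le\kappa^kw_j$. For $1/T$, the chain rule gives
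$$\partial_1\cdots\partial_k\frac1{T(s)}=\frac1{T(s)}\sum_{(R_1,\dots,R_b)}(-1)^b\prod_{i=1}^b\frac{\partial_{R_i}T(s)}{T(s)},$$
where the sum is over the ordered partitions of $\{1,\dots,k\}$. Each of these is obtained by cutting a permutation into blocks, so there are at most $k!\,2^{k-1}$ of them. Hence
$$|\Delta^{(k)}(1/T)|\le k!\,2^{k-1}\kappa^k(1+\kappa)^k/T.$$
The result follows from $\binom mkk!\le m^k$. ∎

*Proof of Theorem 4.1.* With $\lambda=1/(8\sqrt m)$ we have $m\kappa^2(1+\kappa)\le36/343<1/9$. By Lemma 4.3, the second term in the braces of step 3 is at most $w_j/(12T)$ in absolute value. Thus
$$\frac{11}{13}\,\frac{w_j}T\le q_j\le\frac{w_j}T .$$
Step 4 is therefore well defined, and a round ends without a selection with probability at most $2/13$.

Lemma 4.2 gives
$$Eq_j=\tfrac{12}{13}\,E(1/T)\,Ew_j. \tag{4.5}$$
The rounds are independent. Hence $f_j$ is a constant plus a nonnegative combination of the values of $Ew_j$ in the various rounds, with coefficients that do not depend on $j$. The statistics come in opposite pairs, and $(1+\lambda\theta)^m+(1-\lambda\theta)^m$ is nondecreasing in $|\theta|$. This proves (4.3). An irrelevant predictor receives the least possible value $H(0)$, and equivalent predictors receive equal values.

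By (4.5), given that the selection occurs in a particular round, $J$ has probabilities proportional to $Ew_j$. Under this condition, for $0<x\le\theta^*$,
$$P(\theta_J\le\theta^*-x)\le KA\Big(1-\frac{\lambda x}{1+\lambda\theta^*}\Big)^m\le KA\,e^{-x\sqrt m/9}.$$
Integrating the smaller of this bound and 1 shows that the conditional mean of $\theta^*-\theta_J$ is at most $9\log(eKA)/\sqrt m$.

Let $i_0$ be the number of rounds with $m\ge1$. Round $i\le i_0$ has $m\ge n/2^{i+2}$ and is reached with probability at most $(2/13)^{i-1}$. Since $2^{i_0+2}>n$, all these rounds fail with probability at most $2^{-i_0/2}\le2/\sqrt n$. Consequently,
$$E(\theta^*-\theta_J)\le\frac{9\log(eKA)}{\sqrt n}\sum_{i\ge1}\Big(\frac2{13}\Big)^{i-1}2^{(i+2)/2}+\frac2{\sqrt n}\le\frac{35\log(eKA)}{\sqrt n}.\qquad∎$$

## 5. Selection bias and selection accuracy

For bounded $A$, choosing the largest sample mean gives a loss of order $\sqrt{(\log K)/n}$. The bound (4.4) is larger by a factor $\sqrt{\log K}$. We now show that this factor cannot be removed, even if unbiasedness is required only approximately.

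Consider the *binary model*, where all variables take values $\pm1$, the response $Y$ is a fair sign, and $(X_1Y,\dots,X_KY)$ is independent of $Y$ with an arbitrary joint distribution. Let $\rho_j=E(X_jY)$. Splitting on $X_j$ reduces the variance of $Y$ by $\rho_j^2$, and two predictors are equivalent exactly when their correlations are equal. The *loss* of a selection is $\max_j|\rho_j|-|\rho_J|$.

Say that a rule has *bias ratio at most* $\Gamma$ if $f_j\le\Gamma f_k$ for all equivalent pairs under all distributions in the model. Let $R(n,K,\Gamma)$ be the minimax expected loss among such rules.

**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$, $K\ge2$ and $1\le\Gamma\le K$,*
$$c_1\min\left\{1,\frac{\log K}{\sqrt{n\log(e\Gamma)}}\right\}\le R(n,K,\Gamma)\le c_2\min\left\{1,\frac{\log K}{\sqrt{n\log(e\Gamma)}}\right\}.$$

*Proof of the lower bound.* Put $b=\lceil256\Gamma^2\rceil$. Then $\Gamma/b\le b^{-1/2}/16$, and $\log b$ has the same order as $\log(e\Gamma)$. We use the Cauchy–Schwarz inequality in the following form. For an event $D$ determined by $n$ observations and independent randomization,
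$$P_1(D)^2\le P_2(D)\{1+\chi^2(P_1,P_2)\}^n, \tag{5.1}$$
where the chi-squared divergence refers to one observation.

Suppose first that $K\ge4b$. Let $L\ge1$ be the largest integer with $4b^L\le K$, so that $L\ge\log K/(3\log b)$. Set
$$\delta=\min\left\{\sqrt{\frac{\log b}{8n}},\ \frac1{2L+2}\right\}.$$
Form two families of predictors. Each has levels $l=0,\dots,L$, with $b^{L-l}$ members at level $l$. Any remaining predictors are independent fair signs.

Let $V_1$ and $V_2$ be uniform on $[-1,1]$, independent of each other and of $Y$. To give a predictor in family $i$ correlation $\rho$, set $X_jY=1$ if $V_i\le\rho$ and $X_jY=-1$ otherwise. Define two distributions by assigning the following correlations at level $l$.

| | Family 1 | Family 2 |
|---|---|---|
| $P_1$ | $(l+1)\delta$ | $l\delta$ |
| $P_2$ | $l\delta$ | $(l+1)\delta$ |

Let $D_i$ be the event that the selected predictor belongs to family $i$ and has level at least 1. Under $P_1$, level $l\ge1$ of family 2 is equivalent to level $l-1$ of family 1, which has $b$ times as many members. Average the inequality $f_j\le\Gamma f_k$ over the members of these two levels and sum over $l$. This gives $P_1(D_2)\le\Gamma/b$. In the same way, $P_2(D_1)\le\Gamma/b$.

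The signs $X_jY$ in family $i$ record only which of $L+2$ intervals contains $V_i$. The inner intervals have probability $\delta/2$ under both distributions. The two outer ones have probabilities at least $1/4$, and these change by $\delta/2$. The two families are independent, so
$$1+\chi^2(P_1,P_2)\le(1+2\delta^2)^2.$$
By (5.1),
$$P_1(D_1)^2\le e^{4n\delta^2}\,\Gamma/b\le1/16.$$
Thus neither $D_1$ nor $D_2$ occurs with $P_1$-probability at least $1/2$. On that event the selected correlation is at most $\delta$, while the best is $(L+1)\delta$. The expected loss is at least
$$\frac{L\delta}2\ge\frac12\min\left\{\frac{\log K}{3\sqrt{8n\log b}},\ \frac14\right\}.$$

Now suppose that $K<4b$. When all the variables are independent fair signs, some $X_j$ has $f_j\le1/K$. Give this predictor correlation $\delta=\min\{1,\sqrt{(\log K)/(2n)}\}$. By (5.1), it is then selected with probability at most $K^{-1/4}$, so the expected loss is at least $(1-2^{-1/4})\delta$. This suffices because $\log K\le2\log b$. ∎

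*Proof of the upper bound.* Uniform selection has bias ratio 1 and loss at most 1. For $\Gamma\le e$, apply Theorem 4.1 with the statistics $\pm X_jY$.

For $\Gamma>e$, define $\lambda>0$ by $8n\lambda^2=\log\Gamma$. If $\lambda>1/2$, the minimum in the theorem equals 1 and uniform selection suffices. Otherwise use (4.2) with $m=n$, and select $X_j$ with probability $w_j/T$. Then
$$f_j=\frac12\sum_\pm(1\pm\lambda\rho_j)^n\,E_{j,\pm}(1/T),$$
where under $E_{j,\pm}$ the observations are independent, with density $(1\pm\lambda X_jY)/(1\pm\lambda\rho_j)$ relative to their true distribution.

This tilt moves the distribution of one observation by at most $\lambda$ in total variation. Changing one observation changes $1/T$ by a factor of at most $1+4\lambda$. Hence tilting one observation changes the mean of $1/T$ by a factor of at most $1+4\lambda^2$ in either direction. Tilting all $n$ in turn gives
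$$\Gamma^{-1/2}\le\frac{f_j}{Ew_j\,E(1/T)}\le\Gamma^{1/2}.$$
The bias ratio is therefore at most $\Gamma$. Comparison with the best predictor shows that the loss exceeds $x$ with probability at most $2K\Gamma e^{-2n\lambda x/3}$. Its mean is at most $3\log(2eK\Gamma)/(2n\lambda)$, which has the required order because $\Gamma\le K$. ∎

Taking $\Gamma=1$ shows that a strongly unbiased rule needs order $\log^2K/x^2$ observations to guarantee a small expected loss $x$, and that Algorithm 4.1 attains this order. Allowing any fixed bias ratio does not change it. In the other direction, suppose a rule has worst-case loss at most $C\sqrt{(\log K)/n}$, and that this quantity is less than $c_1$. Then under some distribution it favors one of two equivalent predictors by a factor of order at least $K^\gamma$, where $\gamma>0$ depends only on $C$.

The exact duplicates in the lower bound are not essential. Flipping every predictor independently with a fixed probability below $1/2$ preserves equivalence, multiplies the correlations by a constant, and cannot increase the divergence.

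Ordinary unbiasedness does not incur the extra factor. In the rule leading to (3.3), nominate the predictor with the largest absolute sample mean of $X_jY$. Its expected loss is $O(\sqrt{(\log K)/n})$. For the screen, apply a two-sided binomial test to the signs of $(X_j-X_j')(Y-Y')$ over disjoint pairs, with zeros replaced by coin tosses. These signs have mean $\rho_j/2$ in the binary model and are fair whenever $X_j$ is irrelevant. By Hoeffding's inequality, $|\rho_j|P(X_j\text{ fails})=O(\sqrt{(\log K)/n})$ uniformly, and this bounds the additional loss.

## 6. Longitudinal data and whole trees

For longitudinal data, let $Y$ be the entire record of a subject, including its observation times and missing entries. No assumption is needed about the number of measurements or their correlation. Following Loh and Zheng (2013), divide the time range into $d$ intervals and record, for each one, whether the subject lies mostly above a smoothed mean curve. The resulting sign pattern can be used in the tests of Section 3, and its coordinates can be used in (4.1).

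Reusing the data that selected a node can bias the selection within it. To avoid this, divide the subjects in advance into shares $0,1,\dots,D$, where $D$ is the maximum depth. At a node of depth $l-1$, proceed as follows.

1. Compute the mean curve, the predictor groups and the candidate splits from shares $0,\dots,l-1$.
2. Select the variable by applying Algorithm 3.1 or 4.1 to the members of share $l$ in the node.
3. Find the split set by any method, using the members of shares $0,\dots,l$ in the node.

All $K$ predictors remain candidates, and a split on a constant predictor leaves the node unchanged. Nodes are processed in order of depth.

**Corollary 6.1.** *Given the tree grown so far, the selection at the next node $t$ is unbiased with respect to the distribution of $(X,Y)$ conditional on $X\in t$. With Algorithm 4.1 it is strongly unbiased, provided that predictors with values in the same set have the same candidate splits.*

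*Proof.* Condition on the earlier shares, the earlier randomization, the node to which each member of share $l$ belongs, and the members of that share outside $t$. The members inside $t$ are then an independent sample from the conditional distribution, so Theorem 3.1 or 4.1 applies. Irrelevance and equivalence depend only on $t$. The resulting relations among the $f_j$ are linear and are preserved by averaging. ∎

This yields a finite-sample test of variable importance. Suppose that $X_j$ belongs to a set of predictors that is jointly independent of the response and the remaining predictors. Nodes are product sets, so $X_j$ is irrelevant in every node. At each step it is selected with conditional probability at most $1/K$. If at most $s$ selections are made, the number of splits on $X_j$ is therefore stochastically no larger than a binomial $(s,1/K)$ variable. Pruning can only reduce this number.

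## 7. Asymptotic efficiency

We now show that Algorithm 3.1 finds a relevant predictor with as few observations as any rule, biased or not. Assume the following conditions, with $r$, $c$ and $B\ge1$ fixed.

- **(A1)** Each predictor is grouped into at most $r$ classes, and the response is reduced to one of at most $c$ patterns, by maps that do not depend on the data used for selection. For sign patterns, $c=2^d$.
- **(A2)** Each response pattern has probability zero or at least $1/B$.

Let $I_j$ be the mutual information between the class of $X_j$ and the response pattern. It is zero if $X_j$ is irrelevant. As the test statistic we use the sample mutual information $\hat I$, which is equivalent to the likelihood ratio chi-squared statistic.

**Theorem 7.1.** *Fix $0<\eta<1$.*

*(a) The parameters of Algorithm 3.1 can be chosen as functions of $n$, $K$, $B$ and $\eta$ so that $P(I_J>0)\to1$ as $K\to\infty$. The convergence is uniform over all $n$ and all distributions that satisfy (A1), (A2) and*
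$$n\max_jI_j\ge(1+\eta)\log K .$$

*(b) Let $Q$ be any table distribution that satisfies (A2), with mutual information $I$ such that $nI\le(1-\eta)\log K$. For every rule, there is a distribution under which one predictor has table $Q$, the others are irrelevant, and that predictor is selected with probability at most $K^{-\eta/2}+8B/(\eta^2\log K)$.*

Part (b) is the classical strong converse argument of information theory [see Csiszár and Körner (2011)]. The new statement is that an exactly unbiased rule attains the same threshold.

### 7.1. Power of one test

Let $Q$ be the distribution of a class $G$ and a pattern $Z$. Let $Q_0$ be the product of its margins, and let $E_0$ denote expectation under $Q_0$. Put $\ell=Q/Q_0$ and $\phi^2=E_0(\ell-1)^2$. Condition (A2) gives $\ell\le B$. Taylor's theorem on $[0,B]$ and the inequality $\ell\log^2\ell\le(\ell-1)^2$ give, for $q\ge2$,
$$E_Q\log^2\ell\le\phi^2\le2BI,\qquad(E_0\ell^q)^{1/q}\le\exp(qB^qI). \tag{7.1}$$

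Write $D$ for Kullback–Leibler divergence. We use the following inequality of Agrawal (2020). If $\hat Q$ is the empirical distribution of $m$ draws from a distribution $Q_0$ on $N$ points, then
$$E_0\exp\{smD(\hat Q\|Q_0)\}\le(1-s)^{-(N-1)},\qquad0\le s<1. \tag{7.2}$$

**Lemma 7.2.** *Fix $\eta>0$. As $x\to\infty$, the level $e^{-x}$ permutation test based on $m$ observations rejects with probability tending to one, uniformly over $m$ and $Q$ such that $mI\ge(1+\eta)x$.*

*Proof.* We have
$$m\hat I=\sum_i\log\ell(G_i,Z_i)+m\{D(\hat Q\|Q)-D(\hat Q_G\|Q_G)\}-mD(\hat Q_Z\|Q_Z).$$
The first term has mean $mI$ and variance at most $2BmI$. The term in braces is nonnegative. The subtracted term is at most Pearson's statistic for the margin of $Z$, whose mean is at most $c-1$. Hence $m\hat I\ge y$ with probability tending to one, where
$$y=mI\,\frac{1+\eta/2}{1+\eta}\ge(1+\eta/2)x.$$
Let $\pi$ be the permutation probability that $m\hat I\ge y$. It depends only on the margins of the table. It remains to show that $\pi\le e^{-x}$ with probability tending to one.

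Suppose that $\phi^2>1/2$, so that $I>1/(4B)$. The usual entropy bounds for multinomial coefficients show that a table has permutation probability at most $(m+1)^{r+c}e^{-m\hat I}$. Thus $\pi\le(m+1)^{rc+r+c}e^{-y}$. Here $y-x$ is at least a positive constant times $m$, and $m\to\infty$ because $I\le\log B$. The claim follows in this case.

Suppose instead that $\phi^2\le1/2$. Fix $s<1$ with $s(1+\eta/2)>1$. Since $\hat I\le D(\hat Q\|Q_0)$, Markov's inequality and (7.2) give
$$Q_0(\pi>e^{-x})\le e^xQ_0(m\hat I\ge y)\le(1-s)^{-rc}e^{x-sy}\to0 .$$
We transfer this to $Q$ by a second moment calculation of the kind used for broken samples [Bai and Hsing (2005)]. The likelihood ratio $\Lambda$ of the margins is the average of $\prod_i\ell(G_i,Z_{\sigma(i)})$ over permutations $\sigma$. Therefore
$$E_0\Lambda^2=\frac1{m!}\sum_\sigma E_0\Big\{\prod_i\ell(G_i,Z_i)\prod_i\ell(G_i,Z_{\sigma(i)})\Big\}.$$
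Write $\ell=1+(\ell-1)$ and expand the two products over index sets $S$ and $S'$. The function $\ell-1$ has mean zero in each argument separately, so a term vanishes unless $S=S'=\sigma(S)$. Such a term is at most $\phi^{2|S|}$, and a fraction $\binom m{|S|}^{-1}$ of the permutations preserve $S$. Hence $E_0\Lambda^2\le\sum_{i\ge0}\phi^{2i}\le2$. The Cauchy–Schwarz inequality now gives $Q(\pi>e^{-x})\to0$. ∎

### 7.2. Proof of Theorem 7.1

For part (a), choose $k\ge2$ so that $(1+\eta)(k-1)/(k+2)>1+\eta/2$. Put $q=4(k+1)$ and take an integer $N\ge6q^2B^q$. Set
$$\alpha=K^{-1/(kN)},\qquad\varepsilon=\alpha^N,\qquad M=(k+1)N,\qquad m=\left\lfloor\frac n{k(k+2)N}\right\rfloor .$$
These choices are admissible for large $K$. Use batches of size $m$ in the first $M$ screens and of size $Nm$ in the last. The total number of observations used is $k(M+N)m\le n$.

Let $x=\log(1/a)$. By (3.1), $x\to\infty$ and, for large $K$,
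$$x\le\frac{\log(1/\alpha)+\log k}{k-1}\le\frac{3\log(1/\alpha)}k . \tag{7.3}$$

The best predictor satisfies
$$mI_j\ge\frac{(1+\eta)\log K}{k(k+2)N}-\log B\ge(1+\eta/2)x$$
for large $K$. Since $k$ and $M$ are fixed, Lemma 7.2 shows that it would pass all $M$ screens with probability tending to one. Thus $S_\tau$ is nonempty with probability tending to one.

The nominee may be some other predictor. Call $X_j$ *weak* if $NmI_j<2x$. A predictor that is not weak has $I_j>0$ and, by Lemma 7.2, passes the last screen with probability tending to one uniformly. That screen is independent of the nomination. It therefore suffices to show that the nominee is unlikely to be weak.

Let $\beta_j$ be the probability that a weak $X_j$ passes any given one of the first $M$ screens. Under the product of the margins of its table, this probability would be $\alpha$. Hölder's inequality, (7.1), (7.3) and the choice of $N$ give
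$$\beta_j\le\alpha^{1-1/q}\exp(kmqB^qI_j)\le\alpha^{1-2/q}.$$
The process $1(j\in S_i)\beta_j^{-i}$ is a martingale, $\beta_j\ge\alpha$, and $\tau\le M$. Hence
$$E\{1(j\in S_\tau)\alpha^{-\tau}\}\le(\beta_j/\alpha)^M\le\alpha^{-N/2}.$$
When $S_\tau$ is nonempty, $W_\tau>\alpha$, which means that $1/|S_\tau|<\varepsilon\alpha^{-\tau-1}/K$. Summing over the weak predictors,
$$P(\text{the nominee is weak})\le\varepsilon\,\alpha^{-1-N/2}=\alpha^{N/2-1}\to0 .$$
This proves part (a).

For part (b), first let the predictors and the response be mutually independent, with the margins of $Q$. Some $X_j$ is selected with probability at most $1/K$. Now give $(X_j,Y)$ the distribution $Q$, leaving the other predictors independent. The log likelihood ratio $\sum_i\log\ell$ has mean $nI\le(1-\eta)\log K$ and, by (7.1), variance at most $2B\log K$. Splitting according to whether it exceeds $(1-\eta/2)\log K$ and applying Chebyshev's inequality gives
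$$P(J=j)\le\frac{K^{1-\eta/2}}K+\frac{8B}{\eta^2\log K}.\qquad∎$$

## 8. Concluding remarks

Unbiased selection covers two requirements with different costs. Irrelevant predictors can be denied any advantage, exactly and under arbitrary dependence, with no first-order loss in the ability to find a relevant one. Equally relevant predictors can also be treated exactly equally, but the worst-case sample size then grows from order $\log K$ to order $\log^2K$. The second cost applies to every rule and persists when the equality is only approximate.

The results have limits. The rules are randomized, and the constants were chosen to simplify the proofs. Those in Section 7 are very large, so Theorem 7.1 says little about small samples. The optimality statements concern one node. Section 6 extends exactness to a whole tree by giving each level its own subjects, and we have not shown that this division is necessary. Finally, relevance means marginal association within the node, which is what the main effect tests of GUIDE examine. A predictor related to the response only through other predictors, or only through the observation times, counts as relevant.
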